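\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsthm,mathtools}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{On the Acceleration of Ideal Hamiltonian Monte Carlo:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Jiang's result that, on quadratic potentials, partial velocity refreshment and random integration times each speed up ideal Hamiltonian Monte Carlo by a factor $\sqrt\kappa$ in Wasserstein-2 distance. For partial refreshment, which is the harder half, we run the flow one step forward and one step backward from the current iterate. This eliminates the velocity and leaves the recurrence satisfied by $\cos k\varphi$ and $\sin k\varphi$. The proof needs no transition matrix, eigenvalue computation, Lyapunov function or large-$\kappa$ expansion. It gives the exact worst-case contraction factor for every condition number and every number of steps.
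\end{abstract}

\section{Introduction}
Hamiltonian Monte Carlo (HMC) \cite{duane,neal} samples from a density $\pi_x\propto e^{-f}$ on $\mathbb R^d$ by alternating two moves on position and velocity. The first follows the equations
\begin{equation}\label{eqn:flow}
\dot x=v,\qquad \dot v=-\nabla f(x)
\end{equation}
for a time $T$. We write $\mathrm{HMC}_T$ for this map, and call the sampler ideal when the map is computed exactly. The second move refreshes the velocity:
\begin{equation}\label{eqn:refresh}
v\gets \eta v+\sqrt{1-\eta^2}\,z,\qquad z\sim\mathcal N(0,I_d)\ \text{drawn afresh},\quad \eta\in[0,1).
\end{equation}
Classical HMC uses a constant $T$ and $\eta=0$.

Suppose that $f$ is quadratic with Hessian spectrum in $[\mu,L]$, and let $\kappa=L/\mu$. In the worst case, classical HMC needs total integration time of order $\sqrt{\kappa/\mu}\,\log(1/\epsilon)$ to reach accuracy $\epsilon$ in the Wasserstein-2 distance $W_2$. The main result of Jiang \cite[Propositions 1 and 2]{jiang} is that the factor $\sqrt\kappa$ can be removed in either of two ways: by taking $\eta$ close to $1$, or by drawing $T$ from an exponential law. Propositions \ref{prop:partial} and \ref{prop:random} below prove these statements for the same algorithms and parameters, with explicit constants. Corollary \ref{cor:classical} gives the lower bound for classical HMC. The proofs use no result from the papers cited.

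\subsection{Related Work}
Partial refreshment is due to Horowitz \cite{horowitz}. We know of two earlier analyses of its $\sqrt\kappa$ speed-up at constant integration time, and both work with the matrix $A$ by which one step acts on $(x,v)$.

Gouraud, Le Bris, Majka and Monmarch\'e \cite[Propositions 6 and 9]{gouraud} compute and optimize the spectral radius for the Verlet-discretized chain. The values of $T$ and $\eta$ used below come from their small-step limit. Their rate is asymptotic in the number of iterations. They leave aside the prefactor, noting that it costs at most logarithmic terms \cite[Remark 4]{gouraud}, whereas Proposition \ref{prop:partial} requires control of it uniformly in $\kappa$.

Jiang \cite{jiang} states the non-asymptotic bound and approaches it by computing and optimizing the singular values of $A$. In the arXiv text this argument has a gap. It bounds the contraction over $K$ steps by $\|A\|_{\rm op}^K$. When $\mu$ is an eigenvalue of the Hessian, $A$ has the entry $\cos(\sqrt\mu\,T)=1-\Theta(1/\kappa)$, so that bound cannot show acceleration. We keep the synchronous coupling used in both papers and replace the matrix analysis.

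The scalar recurrence we arrive at is that of Polyak's heavy-ball method \cite{polyak}. Its solution by Chebyshev polynomials and the form of the resulting bound are classical; see Golub and Varga \cite{golub}, and \cite{goujaud} for a modern account. Links between such iterations and samplers are also known. Fox and Parker \cite{fox} use them to accelerate Gaussian Gibbs samplers, and Bou-Rabee \cite{bourabee} obtains a noisy heavy-ball recursion by eliminating the velocity from splittings of kinetic Langevin dynamics. Our contribution is the observation that this elimination, applied to the exact flow started at rest, settles Jiang's proposition in a few lines, prefactor included.

Exponential integration times were studied by Bou-Rabee and Sanz-Serna \cite{rhmc}. Other accelerating schedules for Gaussians appear in \cite{apers,wang}, and Mitra, Srinivasan, Wang and Wibisono \cite{mitra} prove acceleration of randomized HMC in relative entropy for log-concave targets. On quadratics Jiang's argument for random times is already direct. We follow it and only shorten the evaluation of one integral.

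\section{Quadratic Potentials}
Let $f(x)=\frac12x^\top\Sigma x$ with $0<\mu I\preceq\Sigma\preceq LI$ and $\kappa=L/\mu>1$. Both moves keep their form under an orthogonal change of coordinates, so we take $\Sigma=\mathrm{diag}(\omega_1^2,\dots,\omega_d^2)$ with $\omega_i\in[\sqrt\mu,\sqrt L]$. A coordinate of frequency $\omega$ evolves under \eqref{eqn:flow} as
\begin{equation}\label{eqn:oscillator}
x(t)=\cos(\omega t)\,x(0)+\frac{\sin(\omega t)}{\omega}\,v(0),\qquad t\in\mathbb R.
\end{equation}
Every chain starts from $(x_0,v_0)\sim\rho_0\otimes\mathcal N(0,I_d)$, and $\rho_K$ is the law of the position $x_K$ after $K$ flows. We put
\[
D:=W_2(\rho_0,\pi_x),\qquad \theta:=\frac{\pi}{1+\sqrt\kappa}\in\Big(0,\frac\pi2\Big),
\]
and assume $0<\epsilon<D<\infty$. The dependence on $D$ is left implicit in the $\mathcal O(\cdot)$ notation of \cite{jiang}.

\subsection{Partial Refreshment}
The first sampler is Algorithm 1 of \cite{jiang}. Note that it refreshes twice between consecutive flows.

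\begin{algorithm}[H]
\caption{Ideal HMC with partial refreshment}\label{alg:partial}
\begin{algorithmic}
\Require $(x,v)\sim\rho_0\otimes\mathcal N(0,I_d)$, $T>0$, $\eta\in[0,1)$, $K\ge1$
\For{$k=1,\dots,K$}
\State Refresh $v$ by \eqref{eqn:refresh}
\State $(x,v)\gets\mathrm{HMC}_T(x,v)$ and $x_k\gets x$
\State Refresh $v$ by \eqref{eqn:refresh}
\EndFor
\end{algorithmic}
\end{algorithm}

The following lemma applies to any fixed sequence of flows and refreshments, with flow durations independent of the initial state and of the noises $z$. Run the same sequence on a single oscillator of frequency $\omega$, \emph{started at position $1$ with velocity $0$, and with every $z$ replaced by $0$}. Let $a_k=a_k(\omega)$ be its position after $k$ flows.

\begin{lemma}[Synchronous coupling]\label{lem:coupling}
We have $W_2(\rho_K,\pi_x)\le D\cdot\max_i\big(\mathbb E\,a_K(\omega_i)^2\big)^{1/2}$. If the durations are deterministic, equality holds when $\rho_0$ is a translate of $\pi_x$ along a maximizing coordinate.
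\end{lemma}
\begin{proof}
Both moves preserve $\pi_x\otimes\mathcal N(0,I_d)$. Indeed, this law is standard Gaussian in the coordinates $(\omega_ix(i),v(i))$, the flow rotates each such pair, and \eqref{eqn:refresh} preserves the standard Gaussian.

Couple $x_0$ optimally with $x_0'\sim\pi_x$, independently of all other randomness. Run a second chain from $x_0'$ with the same $v_0$, noises and durations, so that $x_K'\sim\pi_x$. The moves are linear and the noises cancel in the difference of the chains, which starts with zero velocity. Hence
\[
x_K(i)-x_K'(i)=a_K(\omega_i)\,\big(x_0(i)-x_0'(i)\big).
\]
Square, take expectations and sum over $i$ to get the bound. If $x_0=x_0'+De_i$, then $x_K=x_K'+a_K(\omega_i)De_i$. This gives the equality, since the $W_2$ distance from a law to its translate is the length of the translation.
\end{proof}

\begin{proposition}[Partial refreshment]\label{prop:partial}
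Run Algorithm \ref{alg:partial} with $T=\frac{\pi}{\sqrt L+\sqrt\mu}$ and $\eta=\frac{1-\sin\theta}{\cos\theta}$. Then for every $K\ge1$,
\begin{equation}\label{eqn:main}
W_2(\rho_K,\pi_x)\ \le\ (1+K\sin\theta)\,\eta^K D\ \le\ 2e^{-K/(1+\sqrt\kappa)}D .
\end{equation}
In particular, $W_2(\rho_K,\pi_x)\le\epsilon$ after $K=\lceil(1+\sqrt\kappa)\log(2D/\epsilon)\rceil$ steps. The total integration time is then at most $\frac{\pi}{\sqrt\mu}\big(1+\log(2D/\epsilon)\big)$.
\end{proposition}
\begin{proof}
Fix $\omega\in[\sqrt\mu,\sqrt L]$. The oscillator starts at rest, so $a_0=1$ and $a_1=\cos(\omega T)$. If its $k$-th flow ends with velocity $u$, the next one begins with velocity $\eta^2u$. Applying \eqref{eqn:oscillator} backward and forward from $a_k$ gives
\[
a_{k-1}=\cos(\omega T)\,a_k-\frac{\sin(\omega T)}{\omega}\,u,\qquad
a_{k+1}=\cos(\omega T)\,a_k+\frac{\sin(\omega T)}{\omega}\,\eta^2u,
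\]
and therefore
\begin{equation}\label{eqn:recurrence}
a_{k+1}+\eta^2a_{k-1}=(1+\eta^2)\cos(\omega T)\,a_k\qquad(k\ge1).
\end{equation}
Since $\omega T\in[\theta,\pi-\theta]$, we can write $\cos(\omega T)=\cos\theta\cos\varphi$ with $\varphi$ real. Since $\eta^{\pm1}=(1\mp\sin\theta)/\cos\theta$, the numbers $b_k=a_k/\eta^k$ satisfy
\[
b_{k+1}+b_{k-1}=2\cos\varphi\cdot b_k,\qquad b_0=1,\qquad b_1=(1+\sin\theta)\cos\varphi .
\]
Both $\cos k\varphi$ and $\sin k\varphi/\sin\varphi$ obey this recurrence, the ratio being read as its limit when $\sin\varphi=0$. Matching the values at $k=0,1$ gives
\begin{equation}\label{eqn:solution}
b_k=\cos k\varphi+\sin\theta\,\cos\varphi\,\frac{\sin k\varphi}{\sin\varphi}.
\end{equation}
As $|\sin k\varphi|\le k|\sin\varphi|$, we get $|b_K|\le1+K\sin\theta$, and Lemma \ref{lem:coupling} yields the first inequality in \eqref{eqn:main}.

For the second, let $s=\sin\theta$. Then $\eta^2=\frac{1-s}{1+s}\le e^{-2s}$ and $1+Ks\le2e^{Ks/2}$, so $(1+Ks)\eta^K\le2e^{-Ks/2}$. Finally, $s\ge2\theta/\pi=2/(1+\sqrt\kappa)$.
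\end{proof}

\begin{remark}
At $\omega=\sqrt\mu$ we have $\varphi=0$ and $b_K=1+K\sin\theta$. By Lemma \ref{lem:coupling}, $(1+K\sin\theta)\eta^K$ is therefore the exact worst-case factor for every $K$. The small coefficient $\sin\theta$ in \eqref{eqn:solution} matters: a prefactor $1+K$ would add a term of order $\sqrt\kappa\log\kappa$ to the number of steps.
\end{remark}

\subsection{Randomized Integration Time}
The second sampler is Algorithm 2 of \cite{jiang}, with the parameters of Proposition 2 there.

\begin{algorithm}[H]
\caption{Ideal HMC with exponential integration times}\label{alg:random}
\begin{algorithmic}
\Require $(x,v)\sim\rho_0\otimes\mathcal N(0,I_d)$, $K\ge1$
\For{$k=1,\dots,K$}
\State Draw an independent exponential time $T_k$ of rate $2\sqrt\mu$
\State $(x,v)\gets\mathrm{HMC}_{T_k}(x,v)$ and $x_k\gets x$
\State Refresh $v$ by \eqref{eqn:refresh} with $\eta=0$
\EndFor
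\end{algorithmic}
\end{algorithm}

\begin{proposition}[Randomized integration time]\label{prop:random}
Algorithm \ref{alg:random} satisfies $W_2(\rho_K,\pi_x)\le(3/4)^{K/2}D$. In particular, $W_2(\rho_K,\pi_x)\le\epsilon$ after $K=\lceil7\log(D/\epsilon)\rceil$ steps, whose expected total integration time is $K/(2\sqrt\mu)$.
\end{proposition}
\begin{proof}
With $\eta=0$ the oscillator begins each flow at rest, so $a_K=\prod_{k=1}^K\cos(\omega T_k)$. The characteristic function of the exponential law gives, for $\omega\ge\sqrt\mu$,
\[
\mathbb E\cos^2(\omega T_k)=\frac12+\frac12\,\mathrm{Re}\,\mathbb E\,e^{2\mathrm i\omega T_k}=\frac12+\frac12\cdot\frac{\mu}{\mu+\omega^2}\le\frac34 .
\]
By independence $\mathbb E\,a_K^2\le(3/4)^K$. Apply Lemma \ref{lem:coupling} and note that $2/\log(4/3)<7$.
\end{proof}

\subsection{Constant Integration Time}
It remains to check that no tuning of classical HMC does as well. An $\Omega(\kappa)$ lower bound is due to Chen and Vempala \cite{chen}, and the factor $\cos\theta$ below appears in \cite{gouraud,jiang}. We include a proof so that the comparison is self-contained.

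\begin{corollary}[Classical HMC]\label{cor:classical}
Let $\kappa\ge4$ and $\eta=0$. For all $T,D>0$ there are $\Sigma$ with spectrum in $[\mu,L]$ and $\rho_0$ with $W_2(\rho_0,\pi_x)=D$ such that Algorithm \ref{alg:partial} reaches $W_2(\rho_K,\pi_x)\le\epsilon$ only if
\[
K\ge\frac{\kappa}{\pi^2}\log\frac D\epsilon\qquad\text{and}\qquad KT\ge\frac{\sqrt\kappa}{\pi\sqrt\mu}\log\frac D\epsilon .
\]
\end{corollary}
\begin{proof}
The set $\{y>0:|\cos y|<\cos\theta\}$ consists of the disjoint open intervals $(j\pi+\theta,\,j\pi+\pi-\theta)$, $j\ge0$. The ratio of the endpoints of each is at most $(\pi-\theta)/\theta=\sqrt\kappa$, so none contains $[\sqrt\mu\,T,\sqrt L\,T]$. Put $t=\min(\theta,\sqrt\mu\,T)\le\pi/3$. Then some $\omega\in[\sqrt\mu,\sqrt L]$ has $|\cos(\omega T)|\ge\cos t$: we have just shown this when $t=\theta$, and otherwise $\omega=\sqrt\mu$ works.

Let $\Sigma$ have $\omega^2$ among its eigenvalues. Since $a_K=\cos^K(\omega T)$ and $\cos t\ge e^{-t^2}$ on $[0,\pi/3]$, the equality case of Lemma \ref{lem:coupling} gives $\rho_0$ with $W_2(\rho_K,\pi_x)\ge e^{-Kt^2}D$. The two claims follow from $t^2\le\theta^2$, $t^2\le\theta\sqrt\mu\,T$ and $\theta\le\pi/\sqrt\kappa$.
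\end{proof}

Both Algorithm \ref{alg:partial}, tuned as in Proposition \ref{prop:partial}, and Algorithm \ref{alg:random} thus save a factor of order $\sqrt\kappa$ in worst-case total integration time (in expectation for the latter).

\section{Discussion}
Jiang motivates partial refreshment by analogy with momentum in optimization. On quadratics the analogy is exact, because \eqref{eqn:recurrence} can be written as
\[
a_{k+1}=a_k-(1+\eta^2)\big(1-\cos(\omega T)\big)a_k+\eta^2(a_k-a_{k-1}).
\]
This is the heavy-ball method with momentum $\eta^2$ and step size $1+\eta^2$ on a parabola of curvature $1-\cos(\omega T)$. The choice of $T$ centers the range of these curvatures at $1$, and the choice of $\eta$ is Polyak's tuning for that range, $[1-\cos\theta,\,1+\cos\theta]$.

The proof relies on the linearity of the flow and, like the theorem, is confined to quadratic potentials. We have not revisited the supplementary parts of \cite{jiang} on Chebyshev integration times, coordinate-wise refreshment and numerical integrators.

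\begin{thebibliography}{10}

\bibitem{apers}
Simon Apers, Sander Gribling, and D\'aniel Szil\'agyi.
\newblock Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps.
\newblock {\em Journal of Machine Learning Research}, 25(348), 2024.

\bibitem{bourabee}
Nawaf Bou-Rabee.
\newblock Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics.
\newblock arXiv:2608.25279, 2026.

\bibitem{rhmc}
Nawaf Bou-Rabee and Jes\'us Mar\'ia Sanz-Serna.
\newblock Randomized Hamiltonian Monte Carlo.
\newblock {\em The Annals of Applied Probability}, 27(4):2159--2194, 2017.

\bibitem{chen}
Zongchen Chen and Santosh S. Vempala.
\newblock Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions.
\newblock {\em Theory of Computing}, 18(9):1--18, 2022.

\bibitem{duane}
Simon Duane, Anthony D. Kennedy, Brian J. Pendleton, and Duncan Roweth.
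\newblock Hybrid Monte Carlo.
\newblock {\em Physics Letters B}, 195(2):216--222, 1987.

\bibitem{fox}
Colin Fox and Albert Parker.
\newblock Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials.
\newblock arXiv:1505.03512, 2015.

\bibitem{golub}
Gene H. Golub and Richard S. Varga.
\newblock Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, I and II.
\newblock {\em Numerische Mathematik}, 3:147--168, 1961.

\bibitem{goujaud}
Baptiste Goujaud, Damien Scieur, Aymeric Dieuleveut, Adrien Taylor, and Fabian Pedregosa.
\newblock Super-acceleration with cyclical step-sizes.
\newblock In {\em AISTATS}, PMLR 151, 2022. arXiv:2106.09687.

\bibitem{gouraud}
Nicola\"i Gouraud, Pierre Le Bris, Adrien Majka, and Pierre Monmarch\'e.
\newblock HMC and underdamped Langevin united in the unadjusted convex smooth case.
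\newblock arXiv:2202.00977, version of June 2023 (first version by Monmarch\'e, 2022).

\bibitem{horowitz}
Alan M. Horowitz.
\newblock A generalized guided Monte Carlo algorithm.
\newblock {\em Physics Letters B}, 268(2):247--252, 1991.

\bibitem{jiang}
Qijia Jiang.
\newblock On the dissipation of ideal Hamiltonian Monte Carlo sampler.
\newblock arXiv preprint, September 2022.

\bibitem{mitra}
Siddharth Mitra, Vishwak Srinivasan, Xiuyuan Wang, and Andre Wibisono.
\newblock Accelerated mixing time of randomized Hamiltonian Monte Carlo.
\newblock arXiv:2607.12902, 2026.

\bibitem{neal}
Radford M. Neal.
\newblock MCMC using Hamiltonian dynamics.
\newblock In {\em Handbook of Markov Chain Monte Carlo}. Chapman \& Hall/CRC, 2011.

\bibitem{polyak}
Boris T. Polyak.
\newblock Some methods of speeding up the convergence of iteration methods.
\newblock {\em USSR Computational Mathematics and Mathematical Physics}, 4(5):1--17, 1964.

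\bibitem{wang}
Jun-Kun Wang and Andre Wibisono.
\newblock Accelerating Hamiltonian Monte Carlo via Chebyshev integration time.
\newblock arXiv:2207.02189, 2022.

\end{thebibliography}

\end{document}
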